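\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\sideset{}{^{*}}\sum}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\title[Integer Solutions of Sparse Tomographic Systems]{Counting the Integer Solutions of Sparse Tomographic Systems: an Entropy Formula and the Critical Seeding of Convex Volumes}
\author{Claude}
\date{Autonomous unpublished manuscript}

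\begin{document}

\begin{abstract}
We study the reconstruction of $k$ randomly placed particles of equal intensity from exact projections taken by a fixed number $\ell\ge3$ of cameras, at densities where ghost particles are about as numerous as true ones. We determine the exponential growth rate of the number of nonnegative integer solutions. It is given by a variational formula that holds for every deterministic imaging geometry of polynomial size in which two cells share at most one ray and the longest ray is comparable to the average one, whose length tends to infinity.

For lattice projections of a convex volume in dimension $D$ at resolution $d$, we deduce a sharp transition at a constant multiple of $d^{D-\ell/(\ell-1)}$ particles. Above it there are exponentially many solutions. Below it every integer solution misplaces only $o(k)$ particles. In the plane, and in space with at least four viewing directions of which no three are coplanar, the integer solution below the transition is unique with high probability. The results concern identifiability and do not provide an efficient algorithm.
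\end{abstract}

\maketitle

\section{Introduction}

Tomographic particle image velocimetry \cite{Els} locates small tracers in a fluid from the simultaneous images of a few cameras. After discretization, the data obey a linear system
\begin{equation}\label{eq:system}
Ax=b,\qquad A\in\{0,1\}^{m\times n},\qquad m\ll n .
\end{equation}
Columns correspond to cells, rows correspond to rays, and each column has one nonzero entry for each of the $\ell$ cameras. A dense seeding resolves the flow better. It also creates \emph{ghost particles}, which are empty cells all of whose rays record a particle.

Petra, Schn\"orr and Schr\"oder \cite{PSS} asked how many particles can be localized uniquely at a given resolution $d$, and whether the transition to ambiguity is sharp. They studied a hexagon with three cameras and a cube with four. For both, they computed the expected size of the reduced system formed by particles and ghosts, and compared several criteria based on this size with experiments.

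We answer both questions for the discrete problem, in which $x$ counts particles. Let $N(b)$ be the number of nonnegative integer solutions of \eqref{eq:system}. Theorem~\ref{thm:entropy} evaluates $\log N(b)$ to leading order by a deterministic variational formula. It uses no symmetry, algebraic structure or randomness of the geometry. Theorem~\ref{thm:convex} deduces a sharp threshold for lattice projections of any convex volume. For the two geometries of \cite{PSS}, it yields constants $c_3,c_4$ such that the integer solution is unique with high probability below
\[
k=c_3\,d^{1/2}\quad\text{(hexagon)},\qquad k=c_4\,d^{5/3}\quad\text{(cube)},
\]
while there are exponentially many solutions above. Here ``below'' and ``above'' mean by an arbitrary fixed factor. The constants are limits of the variational formula, and Section~\ref{sec:values} gives numerical bounds. We do not locate the threshold of the relaxation to nonnegative real vectors, which cannot be larger.

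The difficulty is that ghosts carry no randomness of their own. They are determined by the particles. Bounded parts of the reduced system resemble a random tree, but this alone does not determine its number of solutions.

\subsection{Related Work}
The average case analysis of reduced systems is due to \cite{PS,PSS}. Worst case uniqueness is limited by small switching components \cite{MPS}, and reconstruction from three or more lattice directions is NP-hard in general \cite{GGP}. Belief propagation for binary tomography was studied numerically in \cite{GKMZ}. For the related problem of recovering a random hypergraph from its pairs, the exponent of the partial recovery threshold is found in \cite{BGPY}.

The closest work concerns perfect matchings planted in random hypergraphs, where ghosts are replaced by \emph{independent} random hyperedges. That model was analyzed by the nonrigorous cavity method in \cite{ATSZ}, and almost matching recovery conditions are proved in \cite{VY}. Our functional is a Bethe entropy of the kind used in \cite{ATSZ}. Rigorous formulas of this kind, such as \cite{CKPZ}, rely on independently drawn constraints.

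We borrow several ideas from that literature. The upper bound follows the scheme of Aizenman, Sims and Starr \cite{ASS}. The path for the lower bound was suggested by Guerra's interpolation \cite{Gue} and the convex selection principle of \cite{CMX}. Lemma~\ref{lem:insert} replaces the pinning lemma of \cite{Mon,CKPZ}. Proposition~\ref{prop:conc} replaces the concentration of multi-overlaps \cite{BP}; its proof separates large from small influences, as in \cite{Fri}. These two replacements are what allow a deterministic geometry.

\subsection{Notation}
Logarithms are natural, and we set
\[
h(y)=y\log y,\qquad \psi(y)=h(1+y)-h(y),\qquad g(y,x)=y\log(1+x/y).
\]
For a finite measure $\mu$ on $(0,\infty)$, $\CP(\mu)$ is the law of the sum of the points of a Poisson process with intensity $\mu$. The indicator vector of a set $Q$ of rays is $1_Q$. \emph{With high probability} means with probability tending to one as $d\to\infty$.

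We use two standard facts about independent Poisson variables $N_x$ with means $\lambda_x$, see \cite{LP}. The first is the Mecke identity $\E[N_xf(N)]=\lambda_x\E f(N+1_x)$. The second is the Poincar\'e inequality $\Var f(N)\le\sum_x\lambda_x\E(f(N+1_x)-f(N))^2$.

\section{Ray Geometries and the Entropy Functional}

\subsection{Preliminaries}
A \emph{geometry} $G$ consists of a set $C$ of $n$ cells and a set $R=R_1\cup\dots\cup R_\ell$ of $m$ rays. Each cell lies on exactly one ray of each camera $R_i$, and two cells share at most one ray. We identify a cell with the set of its $\ell$ rays and write $|r|$ for the number of cells on $r$. The number $\ell\ge3$ is fixed.

\begin{definition}
A sequence of geometries indexed by $d\to\infty$ is \emph{admissible} if, for some constant $K$,
\[
\max_r|r|\le Kd,\qquad m\le Kn/d,\qquad n\le d^K .
\]
\end{definition}

Cell $c$ holds $X_c$ particles, where the $X_c$ are independent Poisson variables with mean $p$. We observe $b=AX$. We fix $\kappa>0$ and put
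\begin{equation}\label{eq:scaling}
\rho=d^{-1/(\ell-1)},\qquad p=\kappa\rho^\ell,\qquad k=pn,\qquad \lambda_c=p^{\ell-1}\prod_{r\in c}|r| .
\end{equation}
Thus $d\rho^{\ell-1}=1$, and $c$ is a ghost with probability about $\lambda_cp$. Since $n\le m^2$, we have $n\ge d^2/K^2$, and hence $k\to\infty$.

For a random variable $Y\ge0$ with finite mean and Laplace transform $L(u)=\E e^{-uY}$, let
\[
J(Y)=\int_0^\infty\bigl(1-L(u)+L(u)\log L(u)\bigr)\frac{du}{u^2}.
\]
The bracket lies between $0$ and $(1-L)^2$, so $0\le J(Y)\le2\E Y$. Moreover $J(aY)=aJ(Y)$ and $J(1)=1$. A \emph{profile} is a family of independent nonnegative variables with finite means, one for each ray, or equivalently the family of their laws. Define
\begin{equation}\label{eq:s}
s_G(p)=\sup_{(S_r)}\ \frac1n\sum_{c\in C}\Bigl[\E\,\psi\Bigl(\lambda_c\prod_{r\in c}S_r\Bigr)-\sum_{r\in c}J(S_r)\Bigr],
\end{equation}
where the supremum is over all profiles. The zero profile shows that $s_G(p)\ge0$.

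\subsection{Number of Solutions and Uniqueness}

\begin{theorem}\label{thm:entropy}
For every admissible sequence of geometries and every fixed $\kappa>0$,
\[
\E\,\Bigl|\frac1k\log N(b)-s_G(p)\Bigr|\longrightarrow0 .
\]
\end{theorem}

Now let $\Omega\subset\R^D$, $D\ge2$, be compact and convex with nonempty interior. Let $v_1,\dots,v_\ell\in\Z^D$ be primitive and pairwise nonparallel. The cells are the lattice points $C_d$ of any translate of $d\Omega$, and the rays of camera $i$ are the lines through cells in direction $v_i$. These geometries are admissible, and $k\sim\kappa\,\mathrm{vol}(\Omega)\,d^{D-\ell/(\ell-1)}$.

\begin{theorem}\label{thm:convex}
For these geometries the limit $s(\kappa)=\lim_{d\to\infty}s_G(p)$ exists, and $\kappa_*=\sup\{\kappa:s(\kappa)=0\}$ lies in $(0,\infty)$.
\begin{enumerate}[(i)]
\item If $\kappa>\kappa_*$, then $s(\kappa)>0$ and $N(b)=e^{(s(\kappa)+o(1))k}$ with high probability. For every estimator $\hat x(b)$ and every sequence $\delta_d\to0$, we have $\Pr(\|\hat x-X\|_1\le\delta_dk)\to0$.
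\item If $\kappa<\kappa_*$, then with high probability all nonnegative integer solutions satisfy $\|x-X\|_1=o(k)$.
\item Let $\kappa<\kappa_*$. Suppose that $D=2$, or that $D=3$, $\ell\ge4$ and no three of the $v_i$ are coplanar. Then $N(b)=1$ with high probability.
\end{enumerate}
\end{theorem}

Adding a particle maps solutions injectively to solutions, and $s$ is continuous because $0\le y\psi'(y)\le1$. The statements about solutions therefore also hold when exactly $\lfloor k\rfloor$ particles are placed independently, as in \cite{PSS}.

\subsection{Optimization over a Single Ray}
Write $\langle\mu,Y\rangle=\int\E[h(Y+x)-h(Y)]\,\mu(dx)$.

\begin{lemma}\label{lem:ray}
Let $\mu$ be finite with finite first moment, let $a\ge0$, and let $Y-a\sim\CP(\mu)$.
\begin{enumerate}[(i)]
\item $J(Y)=a+\int\E g(Y,x)\,\mu(dx)$.
\item If $a=0$, then $Y'=Y$ maximizes $\int\E[x\psi(Y'/x)]\,\mu(dx)-J(Y')$. If in addition $\mu$ has bounded support, then
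$\langle\mu,Y'\rangle-J(Y')\le\langle\mu,Y\rangle-J(Y)=\E h(Y)$ for all $Y'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E e^{-uY}=e^{-\Lambda(u)}$ with $\Lambda(u)=au+\int(1-e^{-ux})\mu(dx)$. Frullani's integral gives
\begin{gather*}
x\psi(y/x)=h(x+y)-h(x)-h(y)=\int_0^\infty(1-e^{-ux})(1-e^{-uy})\frac{du}{u^2},\\
g(y,x)=\int_0^\infty(1-e^{-ux})\,ye^{-uy}\frac{du}u .
\end{gather*}
Hence the right side of (i) equals $\int\Lambda\Lambda'e^{-\Lambda}du/u$. Integration by parts turns this into $J(Y)$.

If $L$ is the Laplace transform of $Y'$, the first functional in (ii) is the integral of $\Lambda(1-L)-(1-L+L\log L)$ against $du/u^2$. The integrand is largest at $L=e^{-\Lambda}$. The second functional differs from the first by the constant $\int h\,d\mu$. By (i) and the Mecke identity, its value at $Y$ is $\int\E[x\log(Y+x)]\mu(dx)=\E h(Y)$.
\end{proof}

Put $\sum_c^*=n^{-1}\sum_c$ and $\sum^*_r=(d/n)\sum_r$. For a profile $\pi=(\pi_r)$ with variables $Y_r$, let $Y_c=\prod_{r\in c}Y_r$ and
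\[
\Psi_c(\pi)=\E[h(Y_c+\kappa)-h(Y_c)],\qquad B(\pi)=\av_c\Psi_c(\pi)-\av_rJ(\pi_r).
\]
Since $\Psi_c=h(\kappa)+\kappa\E\psi(Y_c/\kappa)$, the substitution $Y_r=\kappa|r|S_r/d$ shows that
\begin{equation}\label{eq:Phi}
\Phi:=\sup_\pi B(\pi)=h(\kappa)+\kappa\,s_G(p).
\end{equation}

\begin{lemma}\label{lem:profiles}
The supremum may be restricted to profiles with $\E Y_r\le K\kappa$, so $\Phi=O(1)$. For each $\eta>0$ there is a profile $\pi_r=\CP(\mu_r)$ with $B(\pi)\ge\Phi-\eta$, where the masses and supports of the $\mu_r$ are bounded independently of $d$.
\end{lemma}

\begin{proof}
Rays of the same camera do not interact in $B$. By Lemma~\ref{lem:ray}(ii), given the other cameras, the best law for $r$ is $\CP(\mu_r)$ with
\[
\mu_r=\frac1d\sum_{c\ni r}\E\bigl[w\,\delta_{\kappa/w};\,w>0\bigr],\qquad w=\prod_{r'\in c\setminus r}Y_{r'} .
\]
Its mean is at most $K\kappa$. Updating the cameras in turn proves the first claim. Update them once more, keeping only the part $w\ge\eta'$. The measures now have bounded mass and are supported in $(0,\kappa/\eta']$. By Jensen's inequality, each of these $\ell$ updates loses at most $\kappa\psi(K\eta')$.
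\end{proof}

\section{Local Structure of Reduced Systems}\label{sec:local}

We study how the number of solutions changes when a measurement is added to a ray. The resulting ratios turn out to be asymptotically independent over the rays of a cell, with compound Poisson laws.

\subsection{Noisy Systems}
Fix $\eps\in(0,1)$ and $K$. A \emph{noisy system} consists of an admissible geometry, a number $\kappa\in[1/K,K]$, probabilities $\theta_c$, and measures $\mu_r$ on $(0,K]$ of mass at most $K$. It has the following random \emph{environment} $\omega$.
\begin{itemize}
\item Each cell has intensity $\kappa_c\in\{0,\kappa\}$, and $\Pr(\kappa_c=\kappa)=\theta_c$. The cells are partitioned into blocks of at most $K$ pairwise disjoint cells, and $\kappa_c$ is constant on each block.
\item Each ray has noise intensity $\nu_r=\eps+\xi_r$, where $\xi_r\sim\CP(\mu_r)$.
\end{itemize}
The blocks and the $\xi_r$ are independent. Given $\omega$, the data are $b=AX+e$, with independent Poisson variables $X_c$ and $e_r$ of means $\kappa_c\rho^\ell$ and $\nu_r\rho$. Cells and single rays are both called \emph{sources}. Conditional expectations always include conditioning on $\omega$. The estimates in this section are uniform over all noisy systems with given $\eps$ and $K$.

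We have $\Pr(b\mid\omega)=\Pr(0\mid\omega)\rho^{\|b\|_1}Z(b)$, where
\[
Z(b)=\sum_{Ax+e=b}\ \prod_c\frac{\kappa_c^{x_c}}{x_c!}\prod_r\frac{\nu_r^{e_r}}{e_r!}
\]
and the sum is over nonnegative integer vectors. For a set $Q$ of rays let
\[
y_Q=Z(b+1_Q)/Z(b),\qquad \zeta_Q=Z(b-1_Q)/Z(b).
\]
We omit the argument when it is $b$. A shift of summation gives
\begin{equation}\label{eq:shift}
\E[\zeta_Qf(b)]=\rho^{|Q|}\,\E f(b+1_Q),
\end{equation}
where $f$ may depend on $\omega$. Inserting $b_r+1=e_r+\sum_{c\ni r}x_c$ into $Z(b+1_r)$ gives
\begin{equation}\label{eq:sigma}
\sigma_r:=(b_r+1)y_r=\nu_r+\tau_r,\qquad \tau_r=\sum_{c\ni r}\kappa_c\zeta_{c\setminus r}.
\end{equation}
We set $w_{c,r}=\prod_{r'\in c\setminus r}\sigma_{r'}$ and $W_c=\prod_{r\in c}\sigma_r$.

Split off from $e_r$ a Poisson summand $e^0_r$ of mean $\eps\rho/2$, and put
\[
M_Q=\prod_{r\in Q}\frac{2e_r^0}{\eps},\qquad T_r=\sum_{c\ni r}\kappa_cM_{c\setminus r}.
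\]
By \eqref{eq:shift} and the Mecke identity,
\begin{equation}\label{eq:posterior}
\zeta_Q=\E[M_Q\mid b]\le\prod_{r\in Q}\frac{2b_r}\eps,\qquad \tau_r=\E[T_r\mid b].
\end{equation}

\begin{lemma}\label{lem:moments}
Let $Q,Q'$ be sets of boundedly many rays, and let the $a_r$ be bounded positive integers. Then $\E\prod_{r\in Q}b_r^{a_r}=O(\rho^{|Q|})$. Every fixed moment of
\[
D_r=\sum_{c\ni r}\prod_{r'\in c\setminus r}b_{r'},\qquad \sigma_r,\qquad y_Q,\qquad 1/y_Q
\]
is $O(1)$, also when these quantities are evaluated at $b+1_{Q'}$.
\end{lemma}

\begin{proof}
The sources that meet $Q$ only in $r$ have total mean $O(\rho(1+\xi_r))$. Only $O(1)$ sources meet $Q$ in $j\ge2$ rays, and each has mean $O(\rho^\ell)=O(\rho^j)$. Expanding the product proves the first bound.

The sets $c\setminus r$ with $c\ni r$ are disjoint, so $\E D_r^j=O(\sum_{i\le j}(d\rho^{\ell-1})^i)=O(1)$. Adding $1_{Q'}$ changes only $O(1)$ terms of $D_r$. Finally, $\eps\le\sigma_r\le\nu_r+O(D_r)$ by \eqref{eq:posterior}, and $y_Q$ is a product of ratios $y_r$ at shifted arguments.
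\end{proof}

\begin{remark}\label{rem:change}
Suppose that we change the intensities of the cells in one block, or of one ray, by a bounded amount. The old and new data can be coupled so that, with probability $1-O(\rho)$, they agree and vanish on the rays concerned. On this event no $\tau_r$ changes, and neither does $y_c-\kappa_c$ for the cells of the block.
\end{remark}

\subsection{Inserting Measurements}
A \emph{pattern} is a finite tree of $v\ge0$ cells and their rays, in which each cell has one ray per camera. For $v=0$ it is a single ray. We write $\sum^*$ for $d^{1-v}/n$ times the sum over all injective maps of the pattern into $G$ that preserve incidences and cameras. This extends $\sum^*_r$ and $\sum^*_c$, and $\sum^*1=O(1)$. Noninjective maps have total weight $O(1/d)$, because two rays meet in at most one cell. Lemma~\ref{lem:moments} allows us to ignore them.

We average over a parameter $t\in[1,2]$ that multiplies all intensities. For quantities that depend on an embedded pattern, write $U\approx U'$ if
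\[
\int_1^2\av\E|U-U'|\,dt=O(d^{-c_0})\qquad\text{for some }c_0>0 .
\]
By Lemma~\ref{lem:moments} and H\"older's inequality, such relations between the quantities above may be multiplied and divided. Unless $t$ is displayed, it is absorbed into the intensities.

To compare different values of $t$, let the sources emit as Poisson processes in time. Let $b^t$ be the data at time $t$, with $e^0$ emitted by time $1/2$. By \eqref{eq:posterior}, $\sigma^t_r=t(\nu_r+\E[T_r\mid b^t])$. The increments of $b^t$ are independent of the past, so $\E[T_r\mid b^t]$ is a reverse martingale, and it is bounded in $L^2$. Orthogonality of its increments gives
\begin{equation}\label{eq:mart}
\int_1^2\E\bigl(\E[T_r\mid b^{t-\delta}]-\E[T_r\mid b^t]\bigr)^2dt=O(\delta),\qquad0<\delta\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:insert}
Let $r$ be a ray of a pattern and $Q$ a set of other rays of the pattern. Suppose that $Q$ does not contain $c\setminus r$ for any cell $c\ni r$ of the pattern. Then $\sigma_r(b+1_Q)\approx\sigma_r(b)$.
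\end{lemma}

\begin{proof}
We show that $1_Q$ can be hidden in a small amount of noise. Fix the image of $r$, and let $\sum$ run over the embeddings with this image. The increment $b^t-b^{t-\delta}$ contains independent Poisson noise $e'_{r'}$ of mean $\delta\eps\rho$ on every ray $r'$. Put
\[
\mathcal L=d^{-v}\sum\prod_{r'\in Q}\frac{e'_{r'}}{\delta\eps\rho}.
\]
Then $\E\mathcal L^2=d^{-2v}\sum\sum(1+1/(\delta\eps\rho))^{|Q\cap Q'|}$, where $Q$ and $Q'$ come from two embeddings.

Fix the first embedding, and choose the cells of the second one in order, moving away from $r$. Each cell lies on a known ray and brings $\ell-1$ new rays, of which $j$, say, lie in $Q\cap Q'$. Call the cell \emph{special} if one of its new rays belongs to $Q$ or passes through a cell lying on two rays of $Q$. There are $O(d)$ choices for the cell, and only $O(1)$ are special. In $d^{-v}\sum\rho^{-|Q\cap Q'|}$, a nonspecial cell therefore contributes a factor $O(1)$, and a special cell contributes $O(\rho^{-j}/d)=O(\rho^{\ell-1-j})$.

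If $Q\cap Q'\neq\emptyset$, some cell is special. The first one has $j\le\ell-2$. Otherwise it would lie on $\ell-1\ge2$ rays of $Q$. Its known ray could not be $r$, by hypothesis, and so the earlier cell that brought this ray would be special. Hence $\E\mathcal L^2=O(1+\rho\delta^{-|Q|})$, which is $O(1)$ for $\delta=\rho^{1/|Q|}$.

Let $\Delta=\sigma_r^t(b^t)-\sigma_r^{t-\delta}(b^{t-\delta})$. The Mecke identity gives
\[
d^{-v}\sum\E\bigl|\sigma^t_r(b^t+1_Q)-\sigma_r^{t-\delta}(b^{t-\delta})\bigr|=\E[\mathcal L|\Delta|]=O(\|\Delta\|_2).
\]
By \eqref{eq:mart}, $\int_1^2\|\Delta\|_2\,dt=O(\sqrt\delta)$. The triangle inequality completes the proof.
\end{proof}

Let $\mathcal N(r)$ be the set of rays other than $r$ that meet $r$, and put
\[
\eta_r=d^{-2}\sum_{r',r''\in\mathcal N(r)}\bigl|\Cov(T_{r'},T_{r''}\mid b)\bigr| .
\]

\begin{lemma}\label{lem:factor}
For $r\in c$,
\[
\sigma_r(b+1_{c\setminus r})\approx\sigma_r+\kappa_c/w_{c,r},\qquad y_c\approx\kappa_c+W_c,\qquad \eta_r\approx0 .
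\]
\end{lemma}

\begin{proof}
Let $c,c'$ be distinct cells on $r$, and put $Q=c\setminus r$ and $Q'=c'\setminus r$. Add the rays of $Q'$ one at a time. Each has measurement zero with probability $1-O(\rho)$, so Lemma~\ref{lem:insert} gives
\begin{equation}\label{eq:group}
y_{Q'}(b)\approx w_{c',r}\approx y_{Q'}(b+1_Q).
\end{equation}
Both $\zeta_{Q'}(b)$ and $\zeta_{Q'}(b+1_Q)$ vanish unless $b\ge1_{Q'}$. Thus \eqref{eq:shift} yields
\[
\E|\zeta_{Q'}(b+1_Q)-\zeta_{Q'}(b)|=\frac1d\,\E\Bigl|\frac{y_{Q'}(b)}{y_{Q'}(b+1_Q)}-1\Bigr| .
\]
By \eqref{eq:group}, adding $1_Q$ has a negligible effect on the sum of the terms $c'\ne c$ in \eqref{eq:sigma}. The term $c$ changes from $\kappa_c\zeta_Q\approx0$ to $\kappa_c/y_Q\approx\kappa_c/w_{c,r}$. This proves the first claim. The second follows from $y_c=y_Q\cdot y_r(b+1_Q)$.

For the third, take $r'\ne r''$. Let $Q'=c'\setminus r'$ and $Q''=c''\setminus r''$, where $c'\ni r'$ and $c''\ni r''$. If $Q'$ and $Q''$ are disjoint, then
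\begin{equation}\label{eq:two}
\E[M_{Q'}M_{Q''}\mid b]=\zeta_{Q'}(b)\,\zeta_{Q''}(b-1_{Q'}).
\end{equation}
There are $O(d)$ overlapping pairs. For these $|Q'\cup Q''|\ge\ell$, so both sides have mean $O(\rho^\ell)$. Up to an error $O(\rho)$ in $L^1$, the covariance is therefore
\[
\sum_{c'\ni r'}\kappa_{c'}\zeta_{Q'}\bigl(\tau_{r''}(b-1_{Q'})-\tau_{r''}(b)\bigr).
\]
By \eqref{eq:shift}, its $L^1$ norm is $O(d^{-1})\sum_{c'}\E|\sigma_{r''}(b+1_{Q'})-\sigma_{r''}(b)|$. Apply Lemma~\ref{lem:insert} to the pattern formed by $c'$ and the two cells in which $r'$ and $r''$ meet $r$.
\end{proof}

\subsection{Distribution of the Ratios}
Define a random profile $\pi$, depending on $(\omega,b)$, by
\begin{equation}\label{eq:pi}
\pi_r=\eps+\CP\Bigl(\mu_r+\frac1d\sum_{c\ni r}\theta_c\,w_{c,r}\,\delta_{\kappa/w_{c,r}}\Bigr).
\end{equation}
Its Laplace transform is $e^{-\Lambda_r(u)}$, where
\[
\Lambda_r(u)=\eps u+\int(1-e^{-ux})\mu_r(dx)+\frac1d\sum_{c\ni r}\theta_c\,w_{c,r}\bigl(1-e^{-u\kappa/w_{c,r}}\bigr).
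\]
For fixed $u$, each summand is a bounded function of the variables $\sigma_{r'}\ge\eps$, with bounded first and second derivatives. The jumps and the mean in \eqref{eq:pi} are bounded, and hence so is every moment of $\pi_r$.

Given $(\omega,b)$, let the $Y_r$ be independent with laws $\pi_r$. For $I\subset c$, let $P_{c,I}$ be the unconditional joint law of $(Y_r)_{r\in I}$ and $(\sigma_r)_{r\in c\setminus I}$. Let $\dist$ be the bounded Lipschitz distance between laws.

\begin{proposition}\label{prop:indep}
We have
\[
\int_1^2\av_c\max_{I\subset c}\dist(P_{c,I},P_{c,\emptyset})\,dt\to0,\qquad \int_1^2\av_r\dist(Y_r,\sigma_r)\,dt\to0 .
\]
\end{proposition}

\begin{proof}
All these laws lie in a fixed compact set. It suffices to compare Laplace transforms at fixed arguments, replacing one ray at a time. Take $r\in c_1$. Let $H$ be a product, over $r'\in c_1\setminus r$, of factors $e^{-u_{r'}\sigma_{r'}}$ or $e^{-\Lambda_{r'}(u_{r'})}$. For the second assertion, omit $c_1$ and take $H=1$. For $0\le u\le u_0$ put
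\[
f_u=H\exp\bigl(-u\sigma_r+\Lambda_r(u)-\Lambda_r(u_0)\bigr)\in[0,1].
\]
We must show that $\E f_{u_0}\approx\E f_0$. We have $\partial_u\E f_u=\E[(\Lambda_r'(u)-\eps-\xi_r-\tau_r)f_u]$.

By the Mecke identity and Remark~\ref{rem:change},
\[
\E[\xi_rf_u]\approx\int xe^{-ux}\mu_r(dx)\;\E f_u .
\]
Here we used that changing $\sigma_r$ changes each $\Lambda_{r'}$ by $O(1/d)$. Next, \eqref{eq:shift} gives
\[
\E[\tau_rf_u]=\frac1d\sum_{c\ni r}\E\bigl[\kappa_cf_u(b+1_{c\setminus r})\bigr].
\]
By Lemma~\ref{lem:insert} for patterns of at most three cells, the insertion has a negligible effect on $H$ and $\Lambda_r$. By Lemma~\ref{lem:factor}, it adds $\kappa_c/w_{c,r}$ to $\sigma_r$. Averaging over $\kappa_c$ with Remark~\ref{rem:change}, we obtain
\[
\E[\tau_rf_u]\approx\frac1d\sum_{c\ni r}\theta_c\kappa\,\E\bigl[e^{-u\kappa/w_{c,r}}f_u\bigr].
\]
These terms and $\eps\E f_u$ add up to $\E[\Lambda'_r(u)f_u]$. Hence $\partial_u\E f_u\approx0$, uniformly in $u\le u_0$.
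\end{proof}

\subsection{A Concentration Bound}
So far the profile $\pi$ is random. For the upper bound on $N(b)$, we need to know that it does not fluctuate with the data.

\begin{proposition}\label{prop:conc}
If all $\mu_r$ vanish, then $\int_1^2\sum_r^*\E\Var(\Lambda_r(u)\mid\omega)\,dt\to0$ for each $u$.
\end{proposition}

\begin{proof}
Write $U(b)=\Lambda_r(u)$ for the system at time $t$. It is bounded. Let $\bar\E$ denote $\int_1^2dt\sum_r^*\E$. Let $\mathcal F_s$ be generated by $\omega$ and the emissions up to time $s$. Fix a small $\delta>0$.

\emph{Step 1: removing a small fraction of the data.} Define $U^-$ by replacing each $\sigma_{r'}$ in $U$ with $t(\eps+\E[T_{r'}\mid b^{t-\delta}])$. Expand $U^--U$ to second order around the $\sigma_{r'}$. By \eqref{eq:mart}, the absolute remainder has $\bar\E$-mean $O(\delta)$.

The linear term equals $\E[V\mid b^{t-\delta},b^t]-\E[V\mid b^t]$. Here $V$ is a linear combination of the $T_{r'}$, $r'\in\mathcal N(r)$, with coefficients of size $O(1/d)$ that are determined by $b^t$. Its second moment is at most $\E\Var(V\mid b^t)=O(\E\eta_r)$. By Lemma~\ref{lem:factor},
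\begin{equation}\label{eq:step1}
\bar\E|U-U^-|\le O(\delta)+o(1).
\end{equation}

\emph{Step 2: removing any one emission.} Let $\Delta$ be the maximum of $|U(b)-U(b-1_x)|$ over all sources $x$ with $b\ge1_x$. By \eqref{eq:posterior} and \eqref{eq:two},
\[
|\sigma_{r'}(b-1_x)-\sigma_{r'}(b)|\le\frac{2|\Cov(T_{r'},M_x\mid b)|}{\zeta_x}
+O\Bigl(\sum_{\substack{c\ni r'\\(c\setminus r')\cap x\ne\emptyset}}\ \prod_{r''\in c\setminus r'}b_{r''}\Bigr).
\]
Sum over $r'\in\mathcal N(r)$ and divide by $d$. By the Cauchy--Schwarz inequality, the first terms contribute
\[
O\Bigl(\sqrt{\eta_r}\;\zeta_x^{-1}\prod_{r_0\in x}b_{r_0}\Bigr),\qquad\text{where}\quad \zeta_x^{-1}=y_x(b-1_x)=O\Bigl(\prod_{r_0\in x}(1+D_{r_0})\Bigr).
\]
The second terms contribute $O(d^{-1}\sum_{r_0\in x}b_{r_0}D'_{r_0})$, where
\[
D'_{r_0}=\sum_{c\ni r_0}\ \sum_{r'\in c\setminus r_0}\ \prod_{r''\in c\setminus\{r_0,r'\}}b_{r''}.
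\]
As in Lemma~\ref{lem:moments}, every moment of $\rho D'_{r_0}$ is bounded. There are polynomially many rays. By Markov's inequality, $b_{r_0}$, $D_{r_0}$ and $\rho D'_{r_0}$ are therefore at most $d^{o(1)}$ for all $r_0$, with high probability. On this event $\Delta\le d^{o(1)}(\sqrt{\eta_r}+1/(d\rho))$. Since $\eta_r\approx0$ has a polynomial rate and $\Delta$ is bounded,
\begin{equation}\label{eq:step2}
\bar\E\Delta^2\to0 .
\end{equation}

\emph{Step 3: a variance formula.} Let $\lambda_x$ be the emission rate of source $x$, and put
\[
a^s_x=\E[U(b^t+1_x)-U(b^t)\mid\mathcal F_s],\qquad\|a^s\|^2=\sum_x\lambda_x(a^s_x)^2,\qquad a=a^{t-\delta}.
\]
Given $\mathcal F_s$, the covariance of $U$ with the number of emissions of $x$ in $(s,t]$ is $(t-s)\lambda_xa^s_x$. Bessel's inequality gives $(t-s)\|a^s\|^2=O(1)$. Jensen's inequality gives $\E\|a^s\|\le\E\|a\|$ for $s\le t-\delta$.

The martingale $\E[U\mid\mathcal F_s]$ jumps by $a^s_x$ when $x$ emits, so its predictable quadratic variation is $\int\|a^s\|^2ds$. Since $U^-$ is $\mathcal F_{t-\delta}$-measurable and $(t-s)^{-1/2}$ is integrable,
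\begin{equation}\label{eq:step3}
\E\Var(U\mid\omega)\le\E(U-U^-)^2+\int_0^{t-\delta}\E\|a^s\|^2ds=O\bigl(\E|U-U^-|+\E\|a\|\bigr).
\end{equation}

\emph{Step 4: bounding $\|a\|$.} Fix $\gamma>0$. Split $\delta\|a\|^2=V_1+V_2$ according to whether $|a_x|>\gamma$ or $|a_x|\le\gamma$. Let $N_x$ count the emissions of $x$ in $(t-\delta,t]$, and let $\E'$ be expectation given $\mathcal F_{t-\delta}$.

The sum $N'$ of the $N_x$ with $|a_x|>\gamma$ is conditionally Poisson with mean $O(\gamma^{-2})$. By the Mecke identity,
\[
V_1=\E'\sum_{|a_x|>\gamma}N_xa_x\bigl(U(b^t)-U(b^t-1_x)\bigr)=O(\E'[N'\Delta]).
\]
Hence $\bar\E V_1\to0$ by \eqref{eq:step2}.

Let $S=\sum_{|a_x|\le\gamma}a_x(N_x-\delta\lambda_x)$. Then $V_2=\E'[S(U-U^-)]$ and $\E'S^4\le3V_2^2+\gamma^2V_2$. By H\"older's inequality, either $V_2\le\gamma^2$ or $\sqrt{V_2}=O((\E'|U-U^-|)^{3/4})$. Together with \eqref{eq:step1}, this gives
\[
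\limsup_{d\to\infty}\bar\E\|a\|=O(\gamma\delta^{-1/2}+\delta^{1/4}).
\]
Insert this into \eqref{eq:step3}, and let $\gamma\to0$ and then $\delta\to0$.
\end{proof}

\section{Number of Solutions}

We now prove Theorem~\ref{thm:entropy} by differentiating
\[
F=\frac1{n\rho^\ell}\,\E\log Z(b)
\]
along two paths of noisy systems.

\subsection{Derivatives}
An intensity enters both the law of $b$ and the function $Z$. Using \eqref{eq:shift} for the second dependence, we obtain for a fixed environment
\begin{equation}\label{eq:exact}
\partial_{\kappa_c}\E\log Z=\rho^\ell\,\E h'(y_c),\qquad\partial_{\nu_r}\E\log Z=\rho\,\E h'(y_r).
\end{equation}
Let $\tilde F$ be the average of $F$ over $t\in[1,t_d]$. We let $t_d\downarrow1$ so slowly that the errors of Section~\ref{sec:local}, averaged over this interval, still tend to zero. By \eqref{eq:exact} and Lemma~\ref{lem:moments}, $\tilde F=F+o(1)$. Expectations involving the profile \eqref{eq:pi} now include this average.

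\begin{proposition}\label{prop:deriv}
Up to errors $o(1)$, uniformly for given $\eps$ and $K$, the function $\tilde F$ has the following derivatives.
\begin{enumerate}[(a)]
\item If the $\theta_c$ change at bounded rates $\theta'_c$, constant on blocks, the derivative is $\E\sum_c^*\theta_c'\Psi_c(\pi)$.
\item If measures $\mu'_r$ of bounded mass and support are added to the $\mu_r$ at unit rate, it is $\E\sum^*_r\langle\mu_r',\pi_r\rangle$.
\item If $\kappa$ is replaced by $a^\ell\kappa$ and $\xi_r$ by $a\xi_r$, the derivative at $a=1$ is
\[
\E\Bigl[\ell\av_c\theta_c\bigl(\Psi_c(\pi)+\kappa\bigr)+\av_r\bigl(\langle\mu_r,\pi_r\rangle-J(\pi_r)+\xi_r+\eps\bigr)\Bigr].
\]
\end{enumerate}
\end{proposition}

\begin{proof}
All moments are bounded, so Proposition~\ref{prop:indep} applies to the test functions below, and the factor $t=1+o(1)$ may be dropped.

For (a), switch on the cells of a block one at a time and integrate \eqref{eq:exact}. By Remark~\ref{rem:change} and Lemma~\ref{lem:factor}, cell $c$ contributes $\E[h(W_c+\kappa)-h(W_c)]$, up to an error that vanishes on average. Proposition~\ref{prop:indep} replaces this by $\E\Psi_c(\pi)$. In the same way, a new jump $x$ of $\xi_r$ contributes $\E[h(\sigma_r+x)-h(\sigma_r)]$, which proves (b).

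For (c), the same facts and the Mecke identity for $\xi_r$ give the derivative
\[
\ell\av_c\theta_c\,\E[\kappa h'(W_c+\kappa)]+\av_r\int\E[xh'(\sigma_r+x)]\,\mu_r(dx)+o(1).
\]
Use $xh'(y+x)=h(y+x)-h(y)+x-g(y,x)$. Since $g(W_c,\kappa)=w_{c,r}\,g(\sigma_r,\kappa/w_{c,r})$, the terms containing $g$ add up to
\[
-\av_r\E\Bigl[\frac1d\sum_{c\ni r}\theta_cw_{c,r}\,g(\sigma_r,\kappa/w_{c,r})+\int g(\sigma_r,x)\mu_r(dx)\Bigr].
\]
Proposition~\ref{prop:indep} with $I=\{r\}$ replaces $\sigma_r$ by $Y_r$. By \eqref{eq:pi} and Lemma~\ref{lem:ray}(i), the expectation then equals $\E J(\pi_r)-\eps$.
\end{proof}

Let $F_\eps$ be the value of $F$ for the geometry $G$ with all $\theta_c=1$ and all $\mu_r=0$. In the rest of this section, implied constants in terms that display $\eps$ do not depend on $\eps$.

\subsection{The Lower Bound}
Take a profile $Y^*_r\sim\CP(\mu^*_r)$ from Lemma~\ref{lem:profiles}, and call it $\pi^*$. Put
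\[
H_0=\av_r\E h(Y_r^*),\qquad m_0=\av_r\E Y_r^* .
\]
Let $\mu_r^a$ be the image of $\mu_r^*$ under $x\mapsto ax$. For $1\le a\le a_1$, consider the noisy system with one-cell blocks, cell intensity $a^\ell\kappa$, and
\[
\theta_c=a^{-\ell},\qquad\mu_r=(1-1/a)\mu_r^a .
\]
Write $F(a)$ for its value of $F$, so that $F(1)=F_\eps$. When the three derivatives of Proposition~\ref{prop:deriv} are added, the terms $\Psi_c$ cancel:
\[
a\tilde F'(a)=\E\av_r\bigl(\langle\mu^a_r,\pi_r\rangle-J(\pi_r)\bigr)+\ell\kappa+(a-1)m_0+O(\eps)+o(1).
\]
By Lemma~\ref{lem:ray}(ii), the first term is at most $\sum_r^*\E h(aY_r^*)=aH_0+m_0a\log a$. Integration gives
\begin{equation}\label{eq:low1}
F(a_1)-F_\eps\le(a_1-1)(H_0+m_0\log a_1)+\ell\kappa\log a_1+O(\eps\log a_1)+o(1).
\end{equation}

At $a_1$ we have $\xi_r=a_1Y'_r$ with $Y_r'\sim\CP((1-1/a_1)\mu_r^*)$. Call this profile $\pi'$. Without particles, $F$ would be $\sum^*_r\E h(\nu_r)+o(1)$, and $h(\nu_r)\ge h(\xi_r)+h(\eps)$. Now raise the cell intensities from zero. Whenever $b$ vanishes on $c$, we have $y_c\ge\kappa_c+\prod_{r\in c}\nu_r$. Integrating \eqref{eq:exact} therefore gives
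\begin{multline}\label{eq:low2}
F(a_1)\ge a_1\av_r\E h(Y_r')+(a_1-1)m_0\log a_1\\
+\av_c\Psi_c(\pi')+\ell\kappa\log a_1-O(|h(\eps)|)-o(1),
\end{multline}
where $\Psi_c$ refers to the original $\kappa$.

The derivative of $\E h$ under $\CP(s\mu_r^*)$ with respect to $s$ is $\langle\mu_r^*,\CP(s\mu_r^*)\rangle$. It increases with $s$, since $h$ is convex. Hence
\[
a_1\E h(Y'_r)-(a_1-1)\E h(Y_r^*)\ge\E h(Y_r^*)-\langle\mu_r^*,Y_r^*\rangle=-J(Y_r^*).
\]
Also $\Psi_c(\pi')\to\Psi_c(\pi^*)$ uniformly as $a_1\to\infty$. Subtract \eqref{eq:low1} from \eqref{eq:low2}, and let $d\to\infty$, $\eps\to0$, $a_1\to\infty$ and $\eta\to0$ in this order. We obtain
\begin{equation}\label{eq:lower}
\liminf_{\eps\to0}\ \liminf_{d\to\infty}\ (F_\eps-\Phi)\ge0 .
\end{equation}

\subsection{The Upper Bound}
We superimpose the images of many copies of the experiment. Let $q>\ell$ be prime. Form the geometry with rays $(r,j)$ and cells $(c,\alpha,\beta)$, where $j,\alpha,\beta\in\Z/q\Z$. If $r$ is the ray of $c$ in camera $i$, then $(c,\alpha,\beta)$ lies on $(r,\alpha+i\beta)$. Two rays determine at most one cell, so this geometry is admissible. Each pair $(\alpha,\beta)$ gives a copy of $G$. For fixed $\beta$, the $q$ copies partition the rays. We normalize $F$ and $\sum^*$ with $qn$ in place of the number of cells.

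Let $a_0=q^{-1/(\ell-1)}\le a\le1$. Take $\mu_r=0$ and cell intensity $a^\ell\kappa$. The cells with given $c$ and $\beta$ form a block, with probability
\[
\theta_0=1,\qquad\theta_\beta=\frac{a^{1-\ell}-1}{q-1}\quad(\beta\ne0).
\]
Thus $\sum_\beta\theta_\beta=a^{1-\ell}$. At $a=1$ there are $q$ disjoint copies of $G$, so $F(1)=F_\eps$.

Given the environment, the system is invariant under the simultaneous shift of $j$ and $\alpha$. By Proposition~\ref{prop:conc}, $\dist(\pi_{(r,j)},\pi_{(r,0)})$ therefore tends to zero on average. The functionals $\Psi_c$ and $J$ are uniformly continuous on laws with bounded means. In Proposition~\ref{prop:deriv}, we may thus replace every $\pi_{(r,j)}$ by $\pi_{(r,0)}$.

Let $\bar\pi$ be the profile on $G$ obtained by dividing these variables by $a$. Each cell term becomes $a^\ell(\Psi_c(\bar\pi)+\ell\kappa\log a)$. It has total weight $\ell a^{1-\ell}$ in (c) and $(1-\ell)a^{1-\ell}$ in (a). Hence
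\[
a\tilde F'(a)=a\,\E B(\bar\pi)+a\ell\kappa(1+\log a)+O(\eps)+o(1).
\]
Since $B(\bar\pi)\le\Phi$,
\[
F_\eps\le F(a_0)+(1-a_0)\Phi-\ell\kappa h(a_0)+O(\eps\log q)+o(1).
\]

It remains to bound $F(a_0)$. We have $\E[y_Q\mid\omega]=\rho^{-|Q|}\Pr(b\ge1_Q\mid\omega)$. At $a=a_0$, and for all smaller intensities, each $b_r$ has mean $O(\rho)$ with a constant independent of $q$ and $\eps$. Any source other than $c$ meets at most one ray of $c$. Thus $\E y_r$ and $\E y_c$ are bounded by such a constant. Integrating \eqref{eq:exact} from zero and using Jensen's inequality gives $F(a_0)\le O(qa_0^\ell+\eps)=O(a_0+\eps)$. Let $d\to\infty$, then $\eps\to0$, then $q\to\infty$:
\begin{equation}\label{eq:upper}
\limsup_{\eps\to0}\ \limsup_{d\to\infty}\ (F_\eps-\Phi)\le0 .
\end{equation}

\subsection{Removing the Noise}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
At noise level $\eps$ we have $y_r\ge\eps/(b_r+1)$ and $\E y_r=O(1)$. Integrating \eqref{eq:exact} gives $|F_\eps-F_0|=O(\eps\log(1/\eps))$ for small $\eps$. By \eqref{eq:lower} and \eqref{eq:upper}, $F_0=\Phi+o(1)$.

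Write $Z_\eps$ and $Z_0$ for the functions $Z$ with and without noise. For fixed $\eps$, the Poincar\'e inequality and Lemma~\ref{lem:moments} give $\Var\log Z_\eps(AX+e)=O(k)$. The variable
\[
\log Z_\eps(AX+e)-\log Z_0(AX)-\sum_r\log\frac{\eps^{e_r}}{e_r!}
\]
is nonnegative. Both its mean and the $L^1$ norm of the last sum are $O(k\eps\log(1/\eps))$. Hence $\E|\log Z_0-\E\log Z_0|=o(k)$.

Finally, every solution has $\|x\|_1=\|X\|_1$ and $1\le\prod_cx_c!\le\prod_rb_r!$, where $\E\sum_r\log b_r!=O(m\rho^2)=o(k)$. Thus $\log Z_0=k\log\kappa+\log N(b)+o(k)$ in $L^1$. The theorem follows from \eqref{eq:Phi} and $k=\kappa n\rho^\ell$.
\end{proof}

\section{Lattice Projections of a Convex Volume}

This section proves Theorem~\ref{thm:convex}.

\subsection{The Limit of Fine Resolution}
For a finite set $C\subset\Z^D$ and $d>0$, let
\[
V(C,d)=\sup_\pi\Bigl[\sum_{c\in C}\E\psi(Y_c/\kappa)-\frac d\kappa\sum_rJ(Y_r)\Bigr].
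\]
Then $s_G(p)=V(C_d,d)/|C_d|$. The function $V$ increases with $C$ and is invariant under lattice translations.

Fix an integer $j$, and put $q=\lfloor d/j\rfloor$. Split $C_d$ into its $q^D$ classes modulo $q\Z^D$. For large $d$, each class, shrunk by the factor $q$, fits into a lattice translate of $C_{j+j_0}$, where $j_0$ depends only on $\Omega$. Each ray splits into at most $q$ rays of classes. By Lemma~\ref{lem:profiles} we may restrict attention to profiles with bounded $J$. Therefore
\[
V(C_d,d)\le q^DV(C_{j+j_0},j)\le q^D\bigl(V(C_{j+j_0},j+j_0)+O(j^{D-1})\bigr).
\]
Divide by $d^D$, take the upper limit in $d$, and then the lower limit in $j$. This shows that $s(\kappa)$ exists.

By \eqref{eq:s}, $s$ is nondecreasing. We have $\lambda_c=O(\kappa^{\ell-1})$. The average of $\sum_{r\in c}d/|r|$ over the cells is $md/n=O(1)$, so the average of $\log\lambda_c$ is at least $(\ell-1)\log\kappa-O(1)$. Proposition~\ref{prop:bounds} below now shows that $0<\kappa_*<\infty$.

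\subsection{Critical Sparsity Value and Recovery}

\begin{proof}[Proof of (i)]
The count follows from Theorem~\ref{thm:entropy}. The posterior probability of a solution is proportional to $1/\prod_cx_c!$. With high probability, it is therefore at most $e^{-(s(\kappa)-o(1))k}$ for every solution.

Solutions are supported on particles and ghosts, whose expected number is $O(k)$. With high probability there are at most $k/\sqrt{\delta_d}$ such cells. Then any ball of radius $\delta_dk$ in the norm $\|\cdot\|_1$ contains only $e^{o(k)}$ solutions, and has posterior probability $o(1)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Choose $\kappa'\in(\kappa,\kappa_*)$, and add independent particles $X'$ so that $X^+=X+X'$ has parameter $\kappa'$. With high probability, $N(AX^+)=e^{o(k)}$, and multiply occupied cells hold $o(k)$ particles.

Fix $\delta>0$. A solution $x$ with $\|x-X\|_1\ge\delta k$ gives a solution $x^+=x+X'$ for the data $AX^+$. At least $\delta k/3$ cells have $X^+_c=1$ and $x_c^+=0$, and none of their particles belongs to $X'$. Given $X^+$ and any such solution $x^+$, the last event has probability at most $(\kappa/\kappa')^{\delta k/3}$. A union bound over $x^+$ completes the proof.
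\end{proof}

\subsection{Guaranteed Uniqueness}
Assume the hypotheses of (iii). In view of (ii), it suffices to find $\delta>0$ such that, with high probability, no solution has $0<\|x-X\|_1\le\delta k$.

Call two cells adjacent if they share a ray. Let $z$ be the restriction of $x-X$ to a connected component $\Gamma$ of its support, so that $Az=0$. We call the cells of $\Gamma$ positive or negative according to the sign of $z$. Negative cells hold particles, and every ray meeting $\Gamma$ contains cells of both signs. With high probability no ray holds more than $\ell D$ particles. We assume this, so that $|z_c|$ and the degrees in $\Gamma$ are bounded.

\begin{lemma}\label{lem:small}
For fixed $n_0$, with high probability there is no such $\Gamma$ with $|\Gamma|\le n_0$.
\end{lemma}

\begin{proof}
Fix the values of $z$ and the incidences, for which there are $O(1)$ choices. Let there be $j$ negative cells. The positions of the cells lie in a real vector space, of dimension $P$ say, defined by conditions $y-y'\in\R v_i$. The expected number of occurrences is $O(d^Pp^j)$. It suffices to show that $P<j+j/(\ell-1)$.

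For a set $I$ of cameras, an $I$-component is a component of $\Gamma$ under adjacency along these cameras. It contains a positive cell, and hence at least $|I|$ negative cells.

Let $D=3$. A functional with kernel $\mathrm{span}(v_1,v_2)$ is constant on $\{1,2\}$-components. Its values account for at most $j/2$ dimensions. If they all vanish, the positions have the form $\alpha v_1+\beta v_2$. Since no other $v_i$ lies in this plane, $\alpha$ is constant along every camera except the first, and $\beta$ along every camera except the second. Thus $P\le j/2+2j/(\ell-1)$, which suffices for $\ell\ge4$.

Let $D=2$, let $I=\{2,\dots,\ell\}$, and let $\phi$ be a functional with kernel $\R v_1$. The $j$ values of $\phi$ on negative cells determine all its values. If they vanish, positions are constant on $I$-components. So $P\le j+j/(\ell-1)$, with strict inequality unless every $I$-component has exactly $\ell-1$ negative cells.

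In the remaining case, take one $I$-component. On it, $z$ has zero line sums in two directions, which implies $\sum z_c\phi(c)=0$. Each of its positive cells meets all its negative cells along cameras in $I$. The first ray of a positive cell therefore contains a negative cell outside the component. Hence the equation is a nontrivial relation among the $j$ values of $\phi$, and the inequality is again strict.
\end{proof}

A \emph{cycle} is a closed sequence of distinct cells joined by distinct rays. Given $g_1$, call a cell of $\Gamma$ \emph{defective} if it lies on a cycle in $\Gamma$ with at most $g_1$ cells, or on a ray on which the negative part of $z$ has mass at least two.

\begin{lemma}\label{lem:defects}
For all $g_1$ and $\gamma>0$ there is $n_0$ such that, with high probability, every $\Gamma$ with $|\Gamma|\ge n_0$ has at most $\gamma|\Gamma|$ defective cells.
\end{lemma}

\begin{proof}
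Consider a connected set $H$ of boundedly many cells such that every ray meeting $H$ holds a particle of $H$. Order $H$ so that each cell after the first is adjacent to an earlier one. The \emph{new} rays of a cell are those that meet no earlier cell. Call a cell after the first \emph{free} if it has $\ell-1$ new rays, none of which passes through a point lying on two earlier rays. Given the earlier cells, there are $O(d)$ positions for a free cell and $O(1)$ for a cell that is not free.

Call a cell \emph{exceptional} if it is neither first nor free and has a new ray. Call a ray exceptional if it holds at least two particles of $H$. Each particle lies on $\ell$ rays and $p=O(\rho^\ell)$. The probability of the required particles thus supplies a factor $O(\rho)$ for every ray of $H$, and another for every exceptional ray. Since $d\rho^{\ell-1}=1$, the expected number of ordered sets with at least $j$ exceptional cells and rays is $O(k\rho^j)$. With high probability, every $H$ has fewer than $\ell D$ of them.

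Every cycle in $H$ contains an exceptional cell or is adjacent to one. Indeed, its last cell $y$ lies on two earlier rays, so $y$ is exceptional if it has a new ray. Otherwise the $\ell\ge3$ rays of $y$ were brought by distinct cells, and the last of these cells is exceptional.

Cut a walk around a spanning tree of $\Gamma$ into at most $3|\Gamma|/n_0$ connected pieces of at most $n_0$ cells. For each piece, let $H$ consist of the cells of $\Gamma$ within distance $g_1$ of it, together with the negative cells on their rays. By the above, the number of defective cells in the piece is bounded independently of $n_0$. Take $n_0$ large.
\end{proof}

\begin{proof}[Proof of (iii)]
By Lemma~\ref{lem:small}, we may assume that $|\Gamma|\ge n_0$. We extract from $\Gamma$ a structure whose expected number of occurrences tends to zero.

For a set $E$ of nondefective positive cells, let $M(E)$ be the set of negative cells on their rays. Each such ray contains exactly one cell of each sign. These rays define a bipartite graph on $E\cup M(E)$, properly edge-colored by the cameras. Its number of edges minus its number of vertices is
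\[
\mathrm{ex}(E)=(\ell-1)|E|-|M(E)| .
\]
The positive and negative parts of $z$ have equal mass. By Lemma~\ref{lem:defects}, the set of all nondefective positive cells has $\mathrm{ex}\ge(1/2-O(\gamma))|\Gamma|$.

Take $g_1$ much larger than an integer $g_0$. The two-colored subgraphs consist of paths and long cycles. By deleting $O(|\Gamma|/g_0)$ cells, we can ensure that no two-colored path contains $g_0$ positive cells. For large $g_0$ and small $\gamma$, the remaining set has $\mathrm{ex}\ge|\Gamma|/4$.

Choose $\eta>0$ small compared with $1/g_0$, and require $g_1\ge2\ell/\eta$. Let $E$ be a minimal nonempty subset of the remaining set with $\mathrm{ex}(E)\ge\eta|E|$. Its graph contains a cycle, so $|E|\ge\ell/\eta$. Minimality gives $\mathrm{ex}(E')\le2\eta|E'|$ for every $E'\subset E$.

Call a negative cell \emph{shared} if it has at least two neighbors in $E'$. We claim that each nonempty $E'\subset E$ contains one of the following:
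\begin{itemize}
\item a positive cell with at most one shared neighbor;
\item a path $x_0,c_1,x_1,\dots,c_{g_0},x_{g_0}$ in which each $c_i$ has exactly the shared neighbors $x_{i-1},x_i$, and $x_1,\dots,x_{g_0-1}$ have degree two.
\end{itemize}
Otherwise, delete the unshared cells. The resulting graph has minimum degree two and no short cycles, and its paths of degree two have length $O(g_0)$. A fraction of order at least $1/g_0$ of its vertices then has degree at least three. This contradicts $\mathrm{ex}(E')\le2\eta|E'|$.

We may thus dismantle $E$ by removing such cells and paths. Rebuild it in reverse order, counting the expected number of placements in which all negative cells hold particles. Each unshared cell contributes a factor $O(dp)=O(\rho)$.
\begin{itemize}
\item A positive cell without earlier neighbors contributes $O(n\rho^\ell)=O(k)$, and lowers $\mathrm{ex}$ by one.
\item A positive cell with one earlier neighbor contributes $O(d\rho^{\ell-1})=O(1)$, and leaves $\mathrm{ex}$ unchanged.
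\item A path raises $\mathrm{ex}$ by one. It uses at least three colors, so its directions span $\R^D$. As its ends are given, it contributes
\[
O\bigl(d^{2g_0-D}p^{g_0-1}\rho^{(\ell-2)g_0}\bigr)=O(1/k).
\]
\end{itemize}
A labeled graph of this kind with $|E|=f$ and $\mathrm{ex}(E)=j$ therefore has at most $K_1^fk^{-j}$ placements in expectation, for a constant $K_1$.

Put $f'=|M(E)|=(\ell-1)f-j$, which lies in $[f,\ell f]$. There are at most $(f')^{\ell f}$ labeled graphs, and each occurrence is counted $f!\,f'!$ times. The probability of any occurrence with $f\le\delta k$ is thus at most
\[
\sum_{1\le f\le\delta k}\ \sum_{j\ge\eta f}K_2^f\,(f/k)^j
\]
for a constant $K_2$. This tends to zero if $\delta$ is small enough.
\end{proof}

\section{Explicit Values and Discussion}\label{sec:values}

In this section $\Gamma$ is the gamma function. Put
\[
\gamma_\ell=\frac{\Gamma(1-\frac1\ell)^\ell}{\Gamma(1-\frac1{\ell-1})^{\ell-1}},\qquad
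\lambda_\ell^-=(\ell\gamma_\ell)^\ell\inf_{y>0}\frac y{\psi(y)^\ell}.
\]

\begin{proposition}\label{prop:bounds}
If $\max_c\lambda_c\le\lambda^-_\ell$, then $s_G(p)=0$. In general,
\[
s_G(p)\ge\frac1n\sum_c\psi(\lambda_c)-\ell\ge\frac1n\sum_c\log\lambda_c-(\ell-1).
\]
\end{proposition}

\begin{proof}
The lower bounds follow from the profile $S_r=1$ and from $\psi(y)\ge1+\log y$. For the first claim, use
\[
1-L+L\log L\ge\Lambda(1-L)-(e^{-\Lambda}-1+\Lambda)
\]
with $\Lambda=\beta u^{1-1/\ell}$. Integration gives
\[
J(S)\ge\beta\ell\,\Gamma(1-\tfrac1\ell)\,\E S^{1/\ell}-\beta^{\ell/(\ell-1)}(\ell-1)\,\Gamma(1-\tfrac1{\ell-1}).
\]
The best $\beta$ yields $J(S)\ge\gamma_\ell(\E S^{1/\ell})^\ell$. If $\lambda_c\le\lambda_\ell^-$, then $\E\psi(\lambda_c\prod S_r)\le\ell\gamma_\ell\prod\E S_r^{1/\ell}$. By the inequality of arithmetic and geometric means, no summand in \eqref{eq:s} is positive.
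\end{proof}

Numerical evaluation of the one-dimensional infimum gives $\lambda_3^->3.37$ and $\lambda^-_4>13.3$.

\subsection{Rays of Equal Length}
If every ray has $d$ cells, then $\lambda_c=\lambda=p^{\ell-1}d^\ell$ is asymptotically the number of ghosts per particle. Using one law for each camera, we can maximize all summands of \eqref{eq:s} at once:
\[
s_G(p)=\sup_{S_1,\dots,S_\ell}\Bigl[\E\psi(\lambda S_1\cdots S_\ell)-\sum_iJ(S_i)\Bigr].
\]
The entropy is thus the same for all such geometries. Examples are periodic volumes, orthogonal Latin squares, and the three orthogonal views of a cube studied in \cite{PS}. The entropy becomes positive at a value $\lambda_*(\ell)$ with
\[
\lambda_\ell^-\le\lambda_*(\ell)\le\psi^{-1}(\ell)<e^{\ell-1}.
\]
In particular, $3.37<\lambda_*(3)<6.9$ and $13.3<\lambda_*(4)<19.6$. From $\gamma_\ell=1-O(\ell^{-2})$ and $\psi(y)\le\min\{2\sqrt y,\,1+\log(y+\frac12)\}$, we obtain
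\[
\lambda_*(\ell)=e^{\ell-1}\bigl(1-O(1/\ell)\bigr).
\]
The criteria compared in \cite{PSS} for nonnegative real solutions allow $O(\ell^2)$ ghosts per particle. For integer solutions, the critical number of ghosts per particle is exponential in the number of cameras.

\subsection{2D: The Hexagon with 3 Cameras}
Here $n\sim\frac34d^2$ and $|r|\le d$. The average of $\log(|r|/d)$ over all incidences tends to $\frac13\log2-\frac12$. Proposition~\ref{prop:bounds} gives $3.37\le\kappa_*^2\le e^{7/2}/2$. Theorem~\ref{thm:convex}(iii) applies, and the critical particle number is $c_3d^{1/2}$ with
\[
1.37\le c_3=\tfrac34\kappa_*\le3.06 .
\]

\subsection{3D: The Cube with 4 Cameras}
The directions of \cite{PSS} are $(\pm1,0,1)$ and $(0,\pm1,1)$, and no three are coplanar. Again $|r|\le d$, and the average of $\log(|r|/d)$ tends to $-\frac12$. Hence $13.3\le\kappa_*^3\le e^5$. The critical particle number is $c_4d^{5/3}$ with
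\[
2.36\le c_4=\kappa_*\le5.30 .
\]
In both examples the width of the interval comes from Proposition~\ref{prop:bounds}. The transition itself occurs at a single constant.

Lemma~\ref{lem:small} does not extend to three cameras in space. For three orthogonal views, the expected number of cuboids with particles at four alternate corners has order $d^6p^4$, which is of order one for every $\kappa$.

\section{Conclusion}
For a fixed number of cameras and exact data, the exponential growth rate of the number of particle configurations that explain the images is given by one variational formula in every admissible geometry. For lattice projections of a convex volume, the formula identifies a sharp critical seeding. In the hexagon and the cube of \cite{PSS}, this seeding separates a unique integer solution from exponentially many. It remains open how closely efficient algorithms can approach it in these two volumes, and whether uniqueness among nonnegative real vectors also has a sharp threshold.

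\end{document}
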